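\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\Large\bf Maximal density of states of deformed L\'evy matrices\\ via the Schwarz--Pick lemma}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
{\bf We ask how large the mean density of states of a L\'evy matrix can be made by adding another matrix to it. The L\'evy matrix is real symmetric, with independent symmetric $\mu$-stable entries of scale $N^{-1/\mu}$, and the added matrix is any deterministic real symmetric matrix. For $1<\mu\le2$ we prove that the supremum of the mean density over all deformations and all energies converges, as $N\to\infty$, to the central density of the undeformed ensemble. This is a Wegner estimate on all scales with the asymptotically sharp constant. For $\mu=1$ the same constant bounds every limiting density, while at finite $N$ we prove the bound $O(\log^2N)$. For $\mu<1$ the supremum is of order $N^{1/\mu-1}$, up to a factor $\log^2N$, and diagonal deformations produce this growth.}

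\tableofcontents

\section{Introduction}

Diagonal disorder is expected to broaden a band and to lower its density of states (DoS). For Gaussian hopping this is true in a strong form. Whatever matrix is added, the limiting DoS never exceeds the top of the semicircle \cite{Biane}. At finite size, Aizenman, Peled, Schenker, Shamis and Sodin \cite{APSSS} bounded the mean DoS of an arbitrarily deformed GOE or GUE matrix by an unspecified absolute constant.

Hopping amplitudes with power-law tails lead to the L\'evy matrices of Cizeau and Bouchaud \cite{CB}. Adding a random diagonal gives the L\'evy--Rosenzweig--Porter (L\'evy-RP) model \cite{BT}. Safonova, Feigel'man and Kravtsov \cite{SFK} reduced its DoS, by a supersymmetric calculation, to one transcendental equation. They proposed the rescaled height of the central peak as an order parameter of the ergodic transition. This suggests a question: how high can that peak be? In particular, can disorder raise the DoS above its value for the pure L\'evy matrix?

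A simple example shows that the answer must depend on the tail parameter $\mu$. Send all but a fraction $q$ of the site energies to infinity. What remains is a L\'evy band of weight $q$ and width $q^{1/\mu}$, so its peak is multiplied by $q^{1-1/\mu}$. For $\mu<1$ this factor can be arbitrarily large. We prove that for $\mu\ge1$ no deformation, diagonal or not, raises the limiting DoS above the pure peak. For $\mu>1$ we prove this for the mean DoS itself, with no averaging over energy. The threshold $\mu=1$ is that of the tricritical point in the L\'evy-RP phase diagram \cite{BT,SFK}.

The limiting spectral law of pure L\'evy matrices was established in \cite{BAG}, and its central density appears in \cite{BCC}. Belinschi, Dembo and Guionnet \cite{BDG} showed that this law has a bounded density. They also derived the limiting equations for i.i.d.\ diagonal deformations with finite variance. Bordenave and Guionnet \cite{BG} bounded the number of eigenvalues in intervals longer than $N^{-(\mu+2)/4}$. The results of Aggarwal, Lopatto and Yau \cite{ALY} reach the scale $N^{-1+\delta}$, for $1<\mu<2$ on compact sets of nonzero energies, and near zero energy for almost all $\mu$. The papers \cite{BG,ALY} have no deformation. Wegner's argument \cite{Wegner} allows any deformation, but here it only bounds the DoS by $CN^{1/\mu}$. We know of no published bound for $\mu<2$ that has the right order and is uniform in the deformation.

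Section~\ref{sec:main} states the result and obtains the sharp constant from the saddle-point equation. Section~\ref{sec:finite} carries this bound over to finite matrices, down to and below the level spacing. Section~\ref{sec:cases} proves the lower bounds and treats the L\'evy-RP and Gaussian ensembles. Section~\ref{sec:concl} lists what remains open.

\section{Maximal density of states for deformed L\'evy matrices}\label{sec:main}

\subsection{Definitions}

Let $0<\mu\le2$ and $N\ge2$. Let $X$ be a real symmetric $N\times N$ matrix whose entries $X_{ij}$, $i\le j$, are independent, with
\[
\E e^{itX_{ij}}=e^{-|t|^\mu/N}.
\]
Their density is $P(x)=\sigma^{-1}L_\mu(x/\sigma)$, where $L_\mu$ is the standard symmetric stable density. Throughout,
\[
\sigma=N^{-1/\mu},\qquad s=\mu/2,\qquad p=2/\mu .
\]
We study $H=A+X$, where $A$ is deterministic, real and symmetric. Random $A$ independent of $X$ is covered by conditioning. Constants $C$ depend only on $\mu$ unless stated otherwise, and $\av{\cdot}$ denotes the average $N^{-1}\sum_i$ over sites.

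Let $H^{(i)}$ be $H$ with row and column $i$ removed, and let $h_i$ be the removed column without its diagonal entry. Integrating Schur's formula over $X_{ii}$ shows that the mean spectral measure has the density
\[
\rho_{N,A}(E)=\Big\langle \E\,P\big(E-A_{ii}+h_i^T(H^{(i)}-E)^{-1}h_i\big)\Big\rangle .
\]
It is continuous by dominated convergence. We write $\rho^\eta_{N,A}$ for its convolution with the Poisson kernel $\eta/\pi(E^2+\eta^2)$. The object of this paper is
\[
D_N=\sup_A\,\sup_E\,\rho_{N,A}(E).
\]
It will be compared with the central density of the pure ensemble, which in the normalization of \cite{SFK} is
\begin{equation}\label{rhostar}
\rho_*=\frac{\Gamma(1+2/\mu)}{2\pi}\Big[\frac\mu2\,B\Big(\frac12,\frac\mu2\Big)\Big]^{1/\mu}
=\frac{\Gamma(1+p)}{\pi\,b^{p/2}},\qquad b=\frac{4^s}{s\,B(\frac12,s)} .
\end{equation}

\subsection{Three regimes of the tail parameter}

\begin{theorem}\label{thm}
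\begin{enumerate}
\item[(a)] If $1<\mu\le2$, then $\lim_{N\to\infty}D_N=\rho_*$.
\item[(b)] If $\mu=1$, then for every fixed $\eta>0$
\[
\limsup_{N\to\infty}\ \sup_{A,E}\ \rho^\eta_{N,A}(E)\le\rho_*=\tfrac12 .
\]
Hence every vague limit point of the mean spectral measures has density at most $\frac12$. Moreover $D_N\le C\log^2N$.
\item[(c)] If $0<\mu<1$, then $L_\mu(0)\,N^{1/\mu-1}\le D_N\le C\,N^{1/\mu-1}\log^2N$.
\item[(d)] For every $0<\mu\le2$ and $0<q\le1$ there are diagonal matrices $A_N$, with at most two distinct diagonal entries, such that
\[
\lim_{\eta\downarrow0}\lim_{N\to\infty}\rho^\eta_{N,A_N}(0)=q^{1-1/\mu}\rho_* .
\]
\end{enumerate}
\end{theorem}

By (d), the constant in (b) is optimal, and for $\mu<1$ even the limiting densities have no common bound. For $1<\mu\le2$, part (a) says that
\[
\E\,\#\{\text{eigenvalues of }A+X\text{ in }\mathcal I\}\le(\rho_*+o(1))\,N|\mathcal I|
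\]
uniformly over all $A$ and all intervals $\mathcal I$, however short. In particular
\[
\Prob\big(\|(A+X)^{-1}\|\ge Nt\big)\le \frac{2\rho_*+o(1)}{t}
\]
uniformly in $A$ and $t>0$.

\subsection{Bound on the saddle-point solution}

Let $\nu$ be a measure of mass at most one on the half-plane $\Re\zeta\ge0$, and put $\hat\nu(t)=\int e^{-t\zeta}\nu(d\zeta)$. For $\Re y>0$ define
\begin{align}
\varphi_\nu(y)&=bs\int_0^\infty t^{s-1}\hat\nu(t)e^{-yt^s}dt=b\int_0^\infty\hat\nu(v^p)e^{-yv}dv,\label{phi}\\
\psi_\nu(y)&=\int_0^\infty\hat\nu(t)e^{-yt^s}dt=p\int_0^\infty v^{p-1}\hat\nu(v^p)e^{-yv}dv.\label{psi}
\end{align}
If $\nu$ is the law of $i(A_{11}-E)$ for an i.i.d.\ diagonal $A$, the equations of \cite{SFK} read
\[
Y=\varphi_\nu(Y),\qquad \rho(E)=\pi^{-1}\Re\psi_\nu(Y),
\]
where $Y$ is $2^s$ times their $f_\mu$. Non-diagonal deformations will produce measures $\nu$ with mass off the imaginary axis.

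Let $K=\{y\ne0:|\arg y|<\pi s/2\}$, so that $y\mapsto y^p$ maps $K$ conformally onto the right half-plane. Let $S>0$ satisfy $\E e^{-tS}=e^{-t^s}$, and put $c_\mu=b\,\Gamma(1+s)$. For $y\in K$,
\begin{equation}\label{selfmap}
\varphi_\nu(y)=c_\mu\,\E\int(\zeta+y^pS)^{-s}\,\nu(d\zeta).
\end{equation}
Since $K$ is an open convex cone, $\varphi_\nu$ maps $K$ into itself whenever $\nu\neq0$.

Hyperbolic contraction is a familiar way to solve self-consistent equations, see for example \cite{BB}. Here it bounds the density itself, because $\psi_\nu$ is a derivative of $\varphi_\nu$ of order $p-1$. This order lies in $[0,1]$ exactly when $1\le\mu\le2$.

\begin{proposition}\label{prop:saddle}
Let $1\le\mu\le2$, and let $Y\in K$ satisfy $Y=\varphi_\nu(Y)$. Then $|Y|^2\le b$ and
\begin{equation}\label{saddle}
\frac1\pi\Re\psi_\nu(Y)\le\rho_*\Big(\frac{|Y|^2}{b}\Big)^{1-1/\mu}\le\rho_* .
\end{equation}
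For $\mu>1$, the value $\rho_*$ is reached only for $\nu=\delta_0$. For $\mu=1$, it is reached exactly for $\nu=q\delta_0$ with $0<q\le1$.
\end{proposition}

\begin{proof}
Write $Y=re^{i\theta}$, $c=\cos p\theta\in(0,1]$ and $\varepsilon=p-1$, and drop the index $\nu$.

\emph{The modulus of $Y$.} The function $F(w)=\varphi(w^s)^{-p}$ maps the right half-plane into itself. By its Herglotz representation, $\Re F(w)\ge\lambda\Re w$, where $\lambda=\lim_{x\to+\infty}F(x)/x$. Since $|\varphi(x)|\le b/x$, we have $\lambda\ge b^{-p}$. At $w=Y^p$ this gives $r^{-p}c\ge b^{-p}r^pc$, that is, $r^2\le b$.

\emph{A Harnack inequality along a ray.} Put $y_u=Y+u\overline Y$ for $u\ge0$. Then $|\arg y_u|\le|\theta|$ and $\Re y_u=(1+u)r\cos\theta$. The ratio $\cos p\chi/\cos\chi$ is non-increasing in $|\chi|<\pi/2p$, so
\[
|y_u|\cos(p\arg y_u)\ge(1+u)\,rc .
\]
The hyperbolic metric of $K$ is $p\,|dy|/(|y|\cos(p\arg y))$. Thus $y_u$ is at distance at most $(p/c)\log(1+u)$ from $Y$. Harnack's inequality for the positive harmonic function $\Re(\varphi^p)$ gives
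\begin{equation}\label{harnack}
\Re\big(\varphi(y_u)^p\big)\ge r^pc\,(1+u)^{-p/c}.
\end{equation}
For $|\chi|<\pi/2p$ we have $\chi+\varepsilon\theta=s(p\chi)+(1-s)(p\theta)$. Concavity of $\log\cos$ therefore gives
\[
\Re(e^{i\varepsilon\theta}y)\ge c^{1-s}\,\big(\Re(y^p)\big)^s,\qquad y\in K.
\]
Apply this to $y=\varphi(y_u)$, and use \eqref{harnack} and $\Re(e^{i\varepsilon\theta}Y)=rc$. We obtain
\begin{equation}\label{increment}
\Re\Big[e^{i\varepsilon\theta}\big(\varphi(Y)-\varphi(y_u)\big)\Big]\le rc\big(1-(1+u)^{-1/c}\big)\le\frac{ru}{1+u}.
\end{equation}
The last step is Bernoulli's inequality, which is strict for $c<1$ and $u>0$.

\emph{The fractional derivative.} Let $0<\varepsilon<1$. Insert
\[
(v\overline Y)^\varepsilon=\frac{\varepsilon}{\Gamma(1-\varepsilon)}\int_0^\infty(1-e^{-uv\overline Y})\,u^{-1-\varepsilon}du
\]
into \eqref{psi}. The double integral converges absolutely, and
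\[
\frac bp\,\psi(Y)=\frac{\varepsilon\, r^{-\varepsilon}}{\Gamma(1-\varepsilon)}\int_0^\infty e^{i\varepsilon\theta}\big(\varphi(Y)-\varphi(y_u)\big)\,u^{-1-\varepsilon}du .
\]
By \eqref{increment} and $\int_0^\infty u^{-\varepsilon}(1+u)^{-1}du=\Gamma(\varepsilon)\Gamma(1-\varepsilon)$,
\[
\Re\psi(Y)\le\Gamma(1+p)\,r^{2-p}/b .
\]
This is \eqref{saddle}. The same bound holds at the two endpoints. For $\mu=2$ we have $b\psi(Y)=Y$. For $\mu=1$ we have $b\psi(Y)=-2\varphi'(Y)$, and $|\varphi'(Y)|\le1$ by Schwarz's lemma at the fixed point.

\emph{Equality.} For $\mu>1$, reaching $\rho_*$ forces $r^2=b$ and $c=1$, so $Y=\sqrt b$. Then $\varphi(Y)=b/Y$, which forces $\hat\nu\equiv1$.

For $\mu=1$, it forces $\varphi'(Y)=-1$. So $F$ is an automorphism of the half-plane that fixes infinity, $F(w)=\lambda w+i\lambda'$ with $\lambda'$ real. By analytic continuation, $\varphi(y)^2(\lambda y^2+i\lambda')=1$ for all $\Re y>0$. If $\lambda'\ne0$, the second factor has a zero there, which is impossible. Hence $y\varphi(y)$ is constant and $\nu=q\delta_0$. Conversely, $\nu=q\delta_0$ gives $Y^2=bq$ and $\psi(Y)=\pi\rho_*q^{1-1/\mu}$.
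\end{proof}

\section{From the saddle point to finite matrices}\label{sec:finite}

A shift of $A$ by a multiple of the identity lets us work at $E=0$. Put
\[
G=(H-i\eta)^{-1},\qquad \omega_i=-iG_{ii},\qquad M=\eta\Im G=\eta^2(H^2+\eta^2)^{-1},
\]
\[
k(\eta)=\Tr M,\qquad I=\av{\Re\omega_i}=\frac{k(\eta)}{N\eta}.
\]
Then $\E I=\pi\rho^\eta_{N,A}(0)$. The number $\cN(\eta)$ of eigenvalues in $[-\eta,\eta]$ is at most $2k(\eta)$.

A superscript $(i)$ marks the same objects for $H^{(i)}$, with matrices padded by zeros. Split $h_i=a+x$ into its parts from $A$ and $X$, and set $\Omega=-iG^{(i)}$. We use the standard identities
\begin{equation}\label{schur}
Z_i:=\frac1{\omega_i}=\eta+iH_{ii}+h_i^T\Omega h_i,\qquad G^{(i)}_{jl}=G_{jl}-\frac{G_{ji}G_{il}}{G_{ii}} .
\end{equation}
Together with $\sum_j|G_{ji}|^2=\Im G_{ii}/\eta$, the second one gives
\begin{equation}\label{rankone}
\sum_j|\omega_j-\omega_j^{(i)}|\le1/\eta .
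\end{equation}

\subsection{Counting eigenvalues}

As in \cite{ESY,BG}, we bound $|G_{ii}|$ through the positive quadratic form in $\Re Z_i$. The natural scale of this form is set by $\sum_jM_{jj}^s$. However, one extended eigenvector can dominate that sum, and it can disappear when a row is removed. We therefore use a version of the sum that is stable under perturbations of low rank.

The vectors $v_j=\eta Ge_j\in\mathbb C^N$ have Gram matrix $M$. Define
\[
\Theta_m=\min_{\dim\mathcal V\le m}\ \sum_j\dist(v_j,\mathcal V)^\mu ,
\]
where $\mathcal V$ runs over complex subspaces. By \eqref{schur}, $v_j-v_j^{(i)}$ is a multiple of $v_i$ for every $j$. Hence
\begin{equation}\label{robust}
\Theta_m\le\Theta^{(i)}_{m-1}.
\end{equation}

\begin{lemma}\label{lem:smallball}
Let $0<\mu\le2$, let $q\ge1$ be an integer, and put $m=4q$. The variables
\[
T_i=\frac{\sigma^2\,(\Theta^{(i)}_{m-1})^p}{h_i^TM^{(i)}h_i}
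\]
satisfy $(\E T_i^q)^{1/q}\le Cq^{p-1}$, for all $N$, $A$ and $\eta$.
\end{lemma}

\begin{proof}
Condition on $H^{(i)}$ and drop the superscript. We may assume $\Theta_{m-1}>0$. Let $g$ be an independent centered Gaussian vector with covariance $M$. Gaussian linearization, as in \cite{BG}, gives
\[
\E e^{-th_i^TMh_i}=\E e^{i\sqrt{2t}\,g\cdot(a+x)}\le\E\exp\big(-(2t\sigma^2\|g\|_\mu^2)^s\big).
\]
The deformation enters only through a phase, which we have dropped. Integrating against $t^{q-1}/\Gamma(q)$ yields
\begin{equation}\label{negmom}
\E(h_i^TMh_i)^{-q}\le\frac{\Gamma(1+pq)}{\Gamma(1+q)}\,(2\sigma^2)^{-q}\,\E\|g\|_\mu^{-m/2}.
\end{equation}

We bound the last factor by weighting tuples of sites by volume, an idea from \cite{DRVW}. For $J=(j_1,\dots,j_m)$ put
\[
V_J=\prod_{l=1}^m\dist\big(v_{j_l},\operatorname{span}(v_{j_1},\dots,v_{j_{l-1}})\big),\qquad \mathcal D=\sum_JV_J^\mu .
\]
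Summing over $j_m,j_{m-1},\dots,j_1$ in turn gives $\mathcal D\ge\Theta_{m-1}^m$. The $l$th factor of $V_J$ is the conditional standard deviation of $g_{j_l}$ given the earlier coordinates. A unit-variance Gaussian variable with any mean has a moment of order $-\frac12$ bounded by an absolute constant $C_0$. So, for $V_J>0$,
\[
\E\prod_l|g_{j_l}|^{-1/2}\le C_0^mV_J^{-1/2}.
\]
Now $\|g\|_\mu^{\mu m}=\sum_J\prod_l|g_{j_l}|^\mu$. Jensen's inequality with the weights $V_J^\mu/\mathcal D$ gives
\[
\|g\|_\mu^{-m/2}\le \mathcal D^{-1/(2\mu)}\sum_{J:V_J>0}\frac{V_J^\mu}{\mathcal D}\,V_J^{1/2}\prod_l|g_{j_l}|^{-1/2}.
\]
Thus $\E\|g\|_\mu^{-m/2}\le C_0^m\Theta_{m-1}^{-pq}$. Insert this in \eqref{negmom} and use Stirling's formula.
\end{proof}

\begin{lemma}\label{lem:count}
The following bounds are uniform in $N$ and $A$.
\begin{enumerate}
\item[(i)] If $1<\mu\le2$, then $\|k(\eta)\|_{L^2}\le C(1+N\eta)$ for all $\eta>0$.
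\item[(ii)] If $1<\mu\le2$, then for each $\delta>0$ there is $B<\infty$ such that, whenever $N\eta\ge B$,
\[
\Prob\big(I\ge\delta,\ \av{|\omega_i|^2}>B\big)\le\delta .
\]
\item[(iii)] If $0<\mu\le1$, then $\|k(\sigma)\|_{L^2}\le C\log N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=4q$, with $q$ chosen below. Take a minimizing subspace $\mathcal V$ for $\Theta=\Theta_m$, and put $d_i=\dist(v_i,\mathcal V)$. Since $\|\eta G\|\le1$,
\begin{equation}\label{dfacts}
\sum_id_i^\mu=\Theta,\qquad\sum_id_i^2\ge k(\eta)-m,\qquad d_i^2\le M_{ii}\le1 .
\end{equation}
If $\Theta=0$, then $k(\eta)\le m$. Otherwise put $\Lambda=\sigma^2\Theta^p/\eta$. We have $\Re Z_i\ge h_i^TM^{(i)}h_i/\eta$, so \eqref{robust} gives
\begin{equation}\label{pointwise}
z_i:=d_i^2/\eta\le|\omega_i|\le T_i/\Lambda,\qquad \av{z_i^s}=\Lambda^s .
\end{equation}

Let $\mu>1$. Fix $q\ge2$ with $q>s/(\mu-1)$, and put $\tau=\av{T_i^q}^{1/q}$. By Lemma~\ref{lem:smallball}, $\E\tau^q\le C$. Put $\alpha=(q-1)/(q-s)$, so that $\alpha s+(1-\alpha)q=1$. The choice of $q$ makes $\beta=2\alpha s-1$ positive. By H\"older's inequality and \eqref{pointwise},
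\[
\av{z_i}\le\av{z_i^s}^\alpha\av{z_i^q}^{1-\alpha}\le\Lambda^{\alpha s}(\tau/\Lambda)^{1-\alpha s}.
\]
Also $\av{z_i}\le\tau/\Lambda$. With \eqref{dfacts}, these give
\begin{equation}\label{twobounds}
I-\frac m{N\eta}\le\sqrt\tau\,\min\Big\{\Big(\frac\Lambda{\sqrt\tau}\Big)^{\beta},\ \frac{\sqrt\tau}\Lambda\Big\}\le\sqrt\tau .
\end{equation}
This proves (i).

For (ii), choose $\tau_0$ with $\Prob(\tau>\tau_0)\le\delta$. Suppose that $\tau\le\tau_0$, $I\ge\delta$ and $N\eta\ge2m/\delta$. Then $\Theta>0$, and the first bound in \eqref{twobounds} gives
\[
\av{|\omega_i|^2}^{1/2}\le\tau/\Lambda\le\sqrt{\tau_0}\,(2\sqrt{\tau_0}/\delta)^{1/\beta}.
\]

Let $\mu\le1$ and $\eta=\sigma$. Then $d_i^2\le T_i\Theta^{-p}$. Since $d_i\le1$ and $2-\mu\ge\mu$,
\[
k(\sigma)-m\le\Theta\max_id_i^{2-\mu}\le\Theta\max_id_i^\mu\le\max_iT_i^s .
\]
Take $q=\lceil2+\log N\rceil$. By Lemma~\ref{lem:smallball}, $\|\max_iT_i\|_{L^q}\le CN^{1/q}q^{p-1}$. As $s(p-1)=1-s<1$, this proves (iii).
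\end{proof}

\subsection{The self-consistent equation above the level spacing}

Define the random quantities
\[
Y=c_\mu\av{\omega_i^s},\qquad\zeta_i=\eta+iA_{ii}+a^T\Omega a,\qquad\nu_\kappa=\av{\delta_{\zeta_i+\kappa}} ,
\]
where $a$ and $\Omega$ refer to row $i$. Note that $\Re\zeta_i>0$. We do not need $Y$ or $\nu_\kappa$ to concentrate.

\begin{lemma}\label{lem:sce}
Let $0<\mu\le2$. Take any sequence of deformations $A_N$ and scales $\eta_N$ with $N\eta_N\to\infty$ and $\sup_N\E I<\infty$. For each fixed $\kappa>0$, in probability,
\[
c_\mu\av{(Z_i+\kappa)^{-s}}-\varphi_{\nu_\kappa}(Y)\to0,\qquad\av{(Z_i+\kappa)^{-1}}-\psi_{\nu_\kappa}(Y)\to0 .
\]
\end{lemma}

\begin{proof}
Constants may depend on $\kappa$ in this proof. Let $\beta\in\{s,1\}$, and let $\E_i$ be the expectation over row and column $i$ of $X$.

\emph{Averaging over sites.} This step is a crude form of fluctuation averaging \cite{EYY}. The function $F(\omega)=(\omega/(1+\kappa\omega))^\beta$ is bounded and $\beta$-H\"older on $\Re\omega\ge0$, and $F(\omega_i)=(Z_i+\kappa)^{-\beta}$. Put
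\[
\Delta=\av{(1-\E_i)F(\omega_i)},\qquad\Delta^{(j)}=\av{(1-\E_i)F(\omega_i^{(j)})}.
\]
By \eqref{rankone} and concavity, $\E|\Delta-\Delta^{(j)}|\le C(N\eta)^{-\beta}$. Since $\Delta^{(j)}$ does not depend on row $j$,
\[
\E|\Delta|^2=\frac1N\sum_j\E\Big[\overline{(1-\E_j)F(\omega_j)}\,(\Delta-\Delta^{(j)})\Big]\le C(N\eta)^{-\beta}.
\]
It therefore suffices to compute $\E_i(Z_i+\kappa)^{-\beta}$.

\emph{Negligible terms.} Put $\vartheta=\|\Omega\|_{\rm HS}/N$. By \eqref{rankone},
\[
\vartheta^2=\frac{\Im\Tr G^{(i)}}{N^2\eta}\le\frac{I}{N\eta}+\frac1{(N\eta)^2},
\]
which tends to zero in probability, uniformly in $i$. Write $Z_i=Z_i'+R_i$, where
\[
Z_i'=\zeta_i+\sum_{j\ne i}x_j^2\omega_j^{(i)},\qquad R_i=iX_{ii}+2a^T\Omega x+\sum_{j\ne l}x_jx_l\Omega_{jl}.
\]
We estimate the three terms of $R_i$ conditionally on $H^{(i)}$.

The first has scale $\sigma\to0$. The real and imaginary parts of $a^T\Omega x$ are symmetric stable variables with scale at most
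\[
\sigma\|\Omega a\|_\mu\le N^{-1/2}\|\Omega a\|_2\le\big(\Re\zeta_i/N\eta\big)^{1/2}.
\]
For the third term, truncate the $x_j$ at a level $B\ge1$. This changes $x$ with probability at most $CB^{-\mu}$. The truncated entries are symmetric, with variance at most $CB^{2-\mu}/N$. So the truncated sum has $L^2$ norm at most $CB^{2-\mu}\vartheta$.

Since $|Z_i'+\kappa|\ge\kappa+\Re\zeta_i$, the ratio $R_i/(Z_i'+\kappa)$ tends to zero in conditional probability. The rate depends only on $\kappa$, $\vartheta$, $N\eta$ and $N$, and not on $A$. Both $Z_i$ and $Z_i'$ have positive real part. Thus we may replace $\E_i(Z_i+\kappa)^{-\beta}$ by
\begin{equation}\label{laplace}
\E_i(Z_i'+\kappa)^{-\beta}=\frac1{\Gamma(\beta)}\int_0^\infty t^{\beta-1}e^{-t(\zeta_i+\kappa)}\prod_{j\ne i}\E_ie^{-tx_j^2\omega_j^{(i)}}\,dt .
\end{equation}

\emph{The diagonal sum.} Let $g_0$ be a standard Gaussian variable. Linearization and analytic continuation give
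\[
\E e^{-t\omega x_j^2}=\E\exp\big(-(2t\omega)^s|g_0|^\mu/N\big),\qquad\Re\omega>0 .
\]
We have $2^s\E|g_0|^\mu=4^s\Gamma(s+\frac12)/\sqrt\pi=c_\mu$. So this expectation differs from $\exp(-c_\mu(t\omega)^s/N)$ by $O(|t\omega|^{2s}/N^2)$, and both have modulus at most one. Moreover
\[
\frac1{N^2}\sum_j|\omega_j^{(i)}|^{2s}\le\vartheta^{2s},\qquad\Big|Y-\frac{c_\mu}N\sum_j(\omega_j^{(i)})^s\Big|\le C(N\eta)^{-s}.
\]
Hence the product in \eqref{laplace} equals $e^{-Yt^s}+O(t^{2s}\vartheta^{2s}+t^s(N\eta)^{-s})$. The error is integrable against $t^{\beta-1}e^{-\kappa t}$. Average over $i$ and use $c_\mu/\Gamma(s)=bs$.
\end{proof}

\begin{proposition}\label{prop:meso}
Suppose that $1<\mu\le2$ and $N\eta_N\to\infty$, or that $\mu=1$ and $\eta_N=\eta>0$ is fixed. Then
\[
\limsup_{N\to\infty}\ \sup_{A,E}\ \rho^{\eta_N}_{N,A}(E)\le\rho_* .
\]
\end{proposition}

\begin{proof}
Take any sequence $A_N$ and $E=0$. For $\mu>1$, Lemma~\ref{lem:count}(i) shows that $I$ is bounded in $L^2$. For fixed $\eta$ we have $|\omega_i|\le1/\eta$. By this bound or Lemma~\ref{lem:count}(ii), it suffices to show that
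\[
\mathcal E=\big\{I\ge\pi\rho_*+\delta,\ \av{|\omega_i|^2}\le B\big\}
\]
has probability tending to zero, for all fixed $\delta$ and $B$.

On $\mathcal E$, the point $Y$ lies in a deterministic compact set $K_0\subset K$. Indeed, $|Y|\le c_\mu B^{s/2}$. The function $\dist(y,\partial K)=|y|\sin(\pi s/2-|\arg y|)$ is concave and homogeneous on $K$, and $\dist(\omega^s,\partial K)\ge s|\omega|^{s-1}\Re\omega$. By the Cauchy--Schwarz inequality,
\[
\dist(Y,\partial K)\ge sc_\mu\av{|\omega_i|^{s-1}\Re\omega_i}\ge sc_\mu\,I^2/B^{1-s/2}.
\]

Next, the measures of mass at most one on $\Re\zeta\ge0$ form a vaguely compact set. The functions $\varphi_\nu(y)$ and $\psi_\nu(y)$ are jointly continuous in $\nu$ and $y\in K_0$. This is because their kernels are Laplace transforms, in $\zeta$, of integrable functions, and so vanish at infinity. By compactness and Proposition~\ref{prop:saddle}, there is $\delta'>0$ such that, for every $\nu$,
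\begin{equation}\label{stable}
y\in K_0,\quad|\varphi_\nu(y)-y|\le\delta'\quad\Longrightarrow\quad\Re\psi_\nu(y)\le\pi\rho_*+\delta/2 .
\end{equation}

Finally, for $\beta\in\{s,1\}$,
\begin{equation}\label{kappa}
|\omega_i^\beta-(Z_i+\kappa)^{-\beta}|\le\kappa|\omega_i|^{1+\beta}.
\end{equation}
On $\mathcal E$ the average of the right side is at most $\kappa B^{(1+\beta)/2}$. Fix $\kappa$ small enough. By Lemma~\ref{lem:sce}, outside an event of vanishing probability, $\mathcal E$ implies
\[
|\varphi_{\nu_\kappa}(Y)-Y|\le\delta'\quad\text{and}\quad|I-\Re\psi_{\nu_\kappa}(Y)|<\delta/2 .
\]
By \eqref{stable}, this contradicts the definition of $\mathcal E$.
\end{proof}

\subsection{Below the level spacing}

It remains to exclude oscillations of the mean DoS on the scale $1/N$. We do this by moving the eigenvalues near zero rigidly, with a displacement that dies out over many dyadic scales. The idea is that of Mermin--Wagner arguments against crystalline order \cite{FP}.

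Let $\lambda_j$ be the eigenvalues of $H$, and let $f[\lambda,\lambda']$ denote the divided difference of $f$.

\begin{lemma}\label{lem:shift}
Let $0<\mu\le2$, and let $f\in C_c^\infty(\mathbb R)$ be real and equal to $1$ on $[-\eta,\eta]$. For $E,E'\in(-\eta,\eta)$,
\[
N|\rho_{N,A}(E)-\rho_{N,A}(E')|\le\|\cN(\eta)\|_{L^2}\Big(C\sigma^{-2}\,\E\Tr f(H)^2+\E\sum_{j,l}f[\lambda_j,\lambda_l]^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Use the entries $H_{ij}$, $i\le j$, as coordinates, and write their joint density as $e^{-U}$. The stable density is smooth and positive, and $(\log L_\mu)'$ and $(\log L_\mu)''$ are bounded for $\mu<2$, by its expansion at infinity \cite{Zolotarev}. For $\mu=2$ it is Gaussian. In both cases the Hessian $U''$ is diagonal, with entries bounded by $C\sigma^{-2}$.

The vector field $\Xi=f(H)$ is smooth, with bounded derivatives. Put $Q=\Xi\cdot\nabla U-\operatorname{div}\Xi$. Integration by parts gives $\E[\Xi\cdot\nabla\Phi]=\E[\Phi Q]$ for smooth $\Phi$. Taking $\Phi=Q$ and integrating by parts once more,
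\[
\E Q^2=\E[\Xi\cdot U''\Xi]+\E\Tr\big[(D\Xi)^2\big].
\]
The first term is at most $C\sigma^{-2}\E\Tr f(H)^2$. The differential $D\Xi$ acts on symmetric matrices with eigenvalues $f[\lambda_j,\lambda_l]$, $j\le l$. So $\E Q^2$ is bounded by the bracket in the statement.

Take $\Phi=\Tr u(H)$, where $u$ is smooth, $0\le u\le1$, and $u$ is supported in $(-\eta,\eta)$. Then $|\Phi|\le\cN(\eta)$ and $\Xi\cdot\nabla\Phi=\Tr u'(H)f(H)=\Tr u'(H)$. Hence
\[
N\Big|\int u'\rho_{N,A}\Big|\le\|\cN(\eta)\|_{L^2}\|Q\|_{L^2}.
\]
Let $u$ tend to the indicator of the interval between $E$ and $E'$.
\end{proof}

Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. The function $\chi_\eta=\chi(\cdot/\eta)$ satisfies
\begin{equation}\label{divdiff}
|\chi_\eta[\lambda,\lambda']|\le\frac{C\eta}{(\eta+|\lambda|)(\eta+|\lambda'|)} .
\end{equation}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm}]
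Let $1<\mu\le2$ and $L\ge1$. Put
\[
n=\lceil(1-1/\mu)\log_2N\rceil,\qquad\eta_a=2^aL/N,\qquad f=\frac1n\sum_{a=0}^{n-1}\chi_{\eta_a}.
\]
By Lemma~\ref{lem:count}(i),
\[
\sigma^{-2}\E\Tr f(H)^2\le CN^{2/\mu}2^nL\le CLN^{1+1/\mu}\le CLN^2/n .
\]
For $a\le a'$ put
\[
W_{aa'}=\sum_j\frac1{(\eta_a+|\lambda_j|)(\eta_{a'}+|\lambda_j|)}\le\eta_{a'}^{-3/4}\sum_j(\eta_a+|\lambda_j|)^{-5/4}.
\]
The last sum equals $\frac54\int_0^\infty\cN(t)(\eta_a+t)^{-9/4}dt$, and $\|\cN(t)\|_{L^2}\le CN(\eta_a+t)$. So $\|W_{aa'}\|_{L^2}\le CN\eta_a^{-1/4}\eta_{a'}^{-3/4}$. By \eqref{divdiff},
\[
\E\sum_{j,l}f[\lambda_j,\lambda_l]^2\le\frac C{n^2}\sum_{a\le a'}\eta_a\eta_{a'}\,\E W_{aa'}^2\le\frac{CN^2}{n^2}\sum_{a\le a'}2^{-(a'-a)/2}\le\frac{CN^2}n .
\]
Lemma~\ref{lem:shift} now gives, uniformly in $A$,
\begin{equation}\label{flat}
|\rho_{N,A}(E)-\rho_{N,A}(0)|\le CL^{3/2}(\log N)^{-1/2}\qquad\text{for }|E|<L/N .
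\end{equation}
The average of $\rho_{N,A}$ over $(-1/N,1/N)$ is bounded, by Lemma~\ref{lem:count}(i). So \eqref{flat} with $L=1$ shows that $D_N\le C$.

Now take $L=(\log N)^{1/6}$ and $\eta=\sqrt L/N$. The Poisson kernel has mass $O(L^{-1/2})$ outside $(-L/N,L/N)$. Together with \eqref{flat} and $D_N\le C$, this gives
\[
\sup_A|\rho_{N,A}(0)-\rho^\eta_{N,A}(0)|\to0 .
\]
Proposition~\ref{prop:meso} yields $\limsup D_N\le\rho_*$.

Let $\mu\le1$, and apply Lemma~\ref{lem:shift} with $f=\chi_\sigma$. Then $\Tr f(H)^2\le5k(\sigma)$, and \eqref{divdiff} gives $\sum_{j,l}f[\lambda_j,\lambda_l]^2\le C\sigma^{-2}k(\sigma)^2$. By Lemma~\ref{lem:count}(iii), $\rho_{N,A}$ varies by at most $C\log^2N/(N\sigma)$ on $(-\sigma,\sigma)$. Its average there is at most $C\log N/(N\sigma)$. Hence $D_N\le CN^{1/\mu-1}\log^2N$.

The first claim of (b) is Proposition~\ref{prop:meso}. The Poisson kernel vanishes at infinity, so the bound passes to vague limits, and we then let $\eta\downarrow0$.
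\end{proof}

\section{Limiting cases and sharpness}\label{sec:cases}

\subsection{Pure L\'evy ensemble}

The central value \eqref{rhostar} is known \cite{BCC,SFK}. We recover it in the form that we need. Let $0<\mu\le2$ and $A=0$, and fix $\eta>0$. Then $\zeta_i=\eta$ and $|\omega_i|\le1/\eta$. Lemma~\ref{lem:sce} and \eqref{kappa}, with $\kappa\downarrow0$, give
\[
Y-\varphi_{\delta_\eta}(Y)\to0,\qquad\av{\omega_i}-\psi_{\delta_\eta}(Y)\to0
\]
in probability, with $Y$ in a fixed compact subset of $\overline K$.

By \eqref{selfmap}, $\varphi_{\delta_\eta}$ maps $\overline K$ continuously into $K$, so Schwarz's lemma allows at most one fixed point. It is positive and decreasing on $[0,\infty)$, so it has a fixed point $Y_\eta>0$. Therefore $Y\to Y_\eta$ in probability. As $\eta\downarrow0$, $Y_\eta$ increases, and
\[
Y_\eta^2=b\int_0^\infty e^{-v-\eta(v/Y_\eta)^p}dv\to b .
\]
It follows that
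\begin{equation}\label{pure}
\lim_{\eta\downarrow0}\lim_{N\to\infty}\rho^\eta_{N,0}(0)=\frac{\Gamma(1+p)}{\pi b^{p/2}}=\rho_* .
\end{equation}
Since $D_N\ge\rho^\eta_{N,0}(0)$, this completes the proof of (a).

\subsection{Diluted L\'evy ensemble}

Let $A$ be diagonal, with $n$ entries equal to $0$ and the others equal to $R$. Let $R\to\infty$ at fixed $N$. By Schur's formula, $n$ eigenvalues converge to those of the $n\times n$ block of $X$, and the rest escape to infinity. This block is $(n/N)^{1/\mu}$ times a L\'evy matrix of size $n$. So the mean spectral measure converges vaguely to the measure with density
\[
(n/N)^{1-1/\mu}\,\rho_{n,0}\big((N/n)^{1/\mu}E\big),
\]
where $\rho_{1,0}=L_\mu$. The bound $D_N$ passes to vague limits. Taking $n=1$ gives $D_N\ge L_\mu(0)N^{1/\mu-1}$, which completes (c).

For (d), take $n=\lceil qN\rceil$. Choose $R=R_N$ so large that the mean spectral measure is within $1/N$ of this limit, in a metric for vague convergence, and apply \eqref{pure}. Theorem~\ref{thm} is proved.

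\subsection{L\'evy-RP and Gaussian ensembles}

The L\'evy-RP matrix of \cite{SFK} is $H^{\rm diag}+N^{(1-\gamma)/\mu}X$, where $H^{\rm diag}$ is an independent Gaussian diagonal of width $W$. Its rescaled DoS is $\tilde\rho=N^{(1-\gamma)/\mu}\rho$, and $\tilde\rho(0)$ is the proposed order parameter. Conditioning on the diagonal gives $\tilde\rho\le D_N$.

For $1<\mu\le2$ we conclude that $\tilde\rho\le\rho_*+o(1)$, uniformly in the energy, in $W$ and in $\gamma$. The Gaussian law may be replaced by any other. For $1\le\mu\le2$ and $W>0$, Proposition~\ref{prop:saddle} adds that every solution in $K$ of the rescaled saddle-point equation gives a value strictly below $\rho_*$. For $\mu<1$, a two-valued diagonal makes the order parameter arbitrarily large.

At $\mu=2$ we have $\rho_*=1/(\pi\sqrt2)$. A GOE matrix with off-diagonal variance $1/N$ is $X/\sqrt2$ plus an independent diagonal matrix. Hence the constant in the DoS bound of \cite{APSSS} for deformed GOE matrices can be taken to be $1/\pi+o(1)$, and the semicircle shows that this is optimal. That paper notes the analogous statement for GUE with norm-bounded deformations.

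\section{Conclusion}\label{sec:concl}

For stable entries with $1<\mu\le2$, the peak of the pure L\'evy band is asymptotically the largest mean DoS that any deformation can produce at any energy. At $\mu=1$ it remains the largest limiting density, and below $\mu=1$ there is no ceiling. The saddle-point equation explains the threshold: the density is a derivative of order $2/\mu-1$ of a holomorphic self-map at its fixed point, and at $\mu=1$ the sharp bound is exactly Schwarz's lemma.

Our finite-size results are less complete for $\mu\le1$. We do not know whether the factor $\log^2N$ can be removed, or whether $D_N\to\frac12$ for Cauchy entries. The proofs also use the exact stable law, and we have not treated its whole domain of attraction.

\end{document}
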